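# Noise Columns Are Not Inert: Exact Evidence Rates for Sparse-Input Network Priors in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

SelectPFN (Luo, 2026) approximates the posterior inclusion probabilities of a prior whose main component is a group spike-and-slab neural network. In fixed dimension, such a posterior gathers evidence for variable $j$ at rate $\kappa_j^2/(2\sigma^2)$, where $\kappa_j$ is the variable's effect on the conditional mean. We ask whether this rate survives when columns of pure noise are appended to the table, and show that it does not. For any law of the original data with finite second moments, we determine the log marginal likelihood up to $o(n)$. It is given by a tempered likelihood of the same network with Gaussian noise injected into its first layer. Apart from the usual $\log p$ penalty, the dimension $p$ and the prior inclusion probability $w$ enter through one number, $\beta=\log(p/n)/\log(1/w)$. As $\beta$ goes from 0 to 1, the rate for a rich network goes from $\kappa_j^2/(2\sigma^2)$ to the conditional mutual information $I(X_j;Y\mid X_{-j})$. Under the Beta–Bernoulli prior, the second rate applies as soon as $p/n\to\infty$. A posterior that assumes homoscedastic Gaussian errors then finds every conditionally relevant variable, including those with no effect on the mean. We locate exactly where the classical rate stops holding and count the noise columns that the posterior uses.

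## 1 Introduction

Bayesian variable selection is usually thought to pay for irrelevant columns through multiplicity alone. They lower the prior odds of each variable by a factor of order $p$, while the evidence for a relevant variable is determined by the relevant columns. Appending known nulls is accordingly a common diagnostic, and Luo (2026) uses it to evaluate SelectPFN on real responses.

The detection theory of that paper fixes the dimension. Let $Y=f_0(X)+\sigma\varepsilon$ with standard Gaussian $\varepsilon$, and let $\kappa_j^2=\mathbb E\operatorname{Var}(f_0(X)\mid X_{-j})$. Suppose the structures that represent the role of $x_j$ have prior weight $\omega$. Under the conditions of Luo (2026, Theorem 2), the variable is detected when $n\kappa_j^2/(2\sigma^2)$ reaches about $\log(1/\omega)$. Since the method is meant for wide tables, we ask: *do columns of pure noise change this rate, or which variables can be found?*

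They change both. A network can combine many noise columns in its first layer, and the choice of columns lets it imitate a latent variable for each row. One noise column costs $\log(1/w)$ nats of prior mass and offers about $\log(p/n)$ nats of choice. The ratio of the two determines the evidence.

**Contributions.**

1. *Exact evidence.* We compute the marginal likelihood of every subset of the original variables, from fixed $p$ to $\log p\asymp n$, without assuming that the model is correct (Theorem 1).
2. *Selection by mutual information.* At $\beta=1$, a rich network prior scores a subset $T$ by $nI(X_T;Y)-|T|\log p$, even when the errors are non-Gaussian or heteroscedastic (Theorem 2).
3. *Sharp transitions.* We find the dimension at which the classical rate fails, the dimension at which a variance-only variable acquires a positive rate, and the posterior model size (Propositions 1 and 2).
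4. *Amortization.* A sufficiently accurate amortized selector inherits this behaviour, including for error laws that its prior never generates (Proposition 3).

Section 2 discusses earlier work, Section 3 sets up the model, Section 4 states the results and Section 5 gives their limitations. The appendix contains the proofs.

## 2 Related work

### 2.1 Bayes-factor rates and support recovery

For a fixed regular model, the marginal likelihood grows at the rate of the best single parameter value (Berk, 1966; Shalizi, 2009). Rossell and Rubio (2023) develop this principle for misspecified variable selection, and it underlies the threshold of Luo (2026). It is the case $\beta=0$ of Theorem 1. Mutual information is known to govern high-dimensional recovery when the observation model is given (Scarlett and Cevher, 2017; Luneau et al., 2020). In our setting the regression function is unknown and the likelihood may be wrong.

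### 2.2 Hypercompression

Grünwald and Langford (2007) proved that a misspecified posterior can be inconsistent in a constructed classification problem. Grünwald and van Ommen (2017) showed this empirically for heteroscedastic linear regression. They explained it by *hypercompression*: the Bayes predictive is a mixture and can beat every member of the model. That explanation is the closest precursor of this paper. To our knowledge, neither the exact amount of hypercompression under a spike-and-slab prior nor its effect on the evidence for relevant variables has been determined. The sub-Gaussian condition in Proposition 1 is an instance of the central condition of van Erven et al. (2015), and its proof uses the directional derivative of Lindsay (1983).

### 2.3 Random coding

Sparse combinations of Gaussian columns attain the Gaussian rate–distortion function (Venkataramanan and Tatikonda, 2017). That result concerns squared error and polynomially large dictionaries. We need nonlinear, row-dependent losses and any $p/n\to\infty$. Our Lemma 2 builds on soft covering (Wyner, 1975), its multiple-access form (Steinberg, 1998) and the likelihood encoder (Song et al., 2016). Our upper bound uses fractional moments, a standard device for the random energy model of Derrida (1981), together with sums of powers of prior masses as in Walker (2004). Networks with explicit noise inputs are also familiar (Depeweg et al., 2018). Here they arise from a model that has none.

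### 2.4 Amortized selection

Zhu and Zhu (2026) and Li and Yang (2026) also train networks to output inclusion probabilities. Our results mainly concern the exact posterior that such networks target.

## 3 Model

### 3.1 Problem setup

The table has $d$ *original columns*, indexed by $[d]=\{1,\dots,d\}$, and $p-d$ *noise columns*. Limits are taken as $n\to\infty$, with $d$ fixed and $p=p_n$.

**Assumption 1 (Data).** The rows $(x_i,\xi_i,y_i)$ of $D$ are i.i.d. copies of $(X,\xi,Y)$. The pair $(X,Y)$ has a fixed law $P_0$ with $\mathbb E(|X|^2+Y^2)<\infty$. The vector $\xi\sim N(0,I_{p-d})$ is independent of $(X,Y)$, and $\log p=O(n)$.

The original columns may be dependent or discrete.

### 3.2 Prior

The working likelihood is $y\sim N(f(x,\xi),\sigma^2)$, and $\varphi_\sigma$ denotes the $N(0,\sigma^2)$ density. Given the active set $S=\{j:\gamma_j=1\}$,
$$
f(x,\xi)=g\big(b+W^\top(x,\xi)\big),\qquad W_{j\cdot}\sim N(0,I_H/|S|)\ \ (j\in S),\qquad W_{j\cdot}=0\ \ (j\notin S).
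$$
This is the first-layer weight prior of Luo (2026), with fixed width $H$. Independently, $b\sim N(0,I_H)$, $\sigma\sim\Pi_\sigma$ and $g\sim\Pi_g$. The function $g$ represents the rest of the network. Its prior lives on a separable space of bounded continuous functions on $\mathbb R^H$, with the supremum norm.

**Assumption 2 (Sparsity prior).** One of the following holds.

(a) The $\gamma_j$ are i.i.d. $\mathrm{Bern}(w)$, where $w\to0$ and $e^{-o(n)}\le pw=o(n)$, and the limit
$$
\beta=\lim\frac{\log^+(p/n)}{\log(1/w)}\in[0,1]
$$
exists.

(b) The $\gamma_j$ are i.i.d. $\mathrm{Bern}(w)$ given $w\sim\mathrm{Beta}(\bar w\nu,(1-\bar w)\nu)$. Here $\bar w=\bar s/p\le\frac12$ with $\bar s>0$ fixed, $\nu\ge1$, and $e^{-o(n)}\le\nu/p=O(1)$. Either $p/n\to0$, and we set $\beta=0$, or $p/n\to\infty$, and we set $\beta=1$.

In (a), the choice $w=\bar s/p$ with $p=n^a$, $a\ge1$, gives $\beta=1-1/a$. Case (b) is the Beta–Bernoulli prior of SelectPFN. It allows a fixed $\nu$ whenever $\log p=o(n)$.

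**Assumption 3 (Compact outer class).** The support $\mathcal G$ of $\Pi_g$ is compact, and its members have a common Lipschitz constant. The support of $\Pi_\sigma$ is a compact subset of $(0,\infty)$.

A tanh network of fixed architecture satisfies this if its deeper weights are restricted to a bounded set.

### 3.3 Inferential targets

For $T\subseteq[d]$, define
$$
M_n(T)=\int \mathbf 1\{S\cap[d]=T\}\prod_{i=1}^n\varphi_\sigma\big(y_i-f(x_i,\xi_i)\big)\,d\Pi,\qquad M_n=\sum_TM_n(T).
$$
Then $\Pi(S\cap[d]=T\mid D)=M_n(T)/M_n$. The inclusion probabilities are $\pi_j=\Pi(\gamma_j=1\mid D)$.

## 4 Theory

The results answer five questions.

- Section 4.1: how large is the evidence?
- Section 4.2: what does a rich prior select when $\beta=1$?
- Section 4.3: where does the classical rate stop holding?
- Section 4.4: how many noise columns does the posterior use?
- Section 4.5: when does a trained network behave in the same way?

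**Status of the assumptions.** Theorem 1 requires only second moments of $P_0$ and no hypothesis on Bayes factors. Theorem 2 dispenses with Assumption 3. Remark 1 in the appendix extends both theorems to autoregressive and block-dependent noise columns.

### 4.1 The evidence is that of a noise-injected network

Let $\vartheta=(g,\sigma,b,A,\Gamma)$, where $g$ and $\sigma$ lie in the supports of their priors, $b\in\mathbb R^H$, $A\in\mathbb R^{|T|\times H}$ and $\Gamma\in\mathbb R^{H\times H}$. With $Z\sim N(0,I_H)$, put
$$
V_\vartheta(x,y,z)=\log\varphi_\sigma\big(y-g(b+A^\top x_T+\Gamma z)\big),
$$
$$
u_{\beta,\vartheta}(x,y)=\frac1\beta\log\mathbb E_Z\,e^{\beta V_\vartheta(x,y,Z)},\qquad
\ell_\beta(T)=\sup_\vartheta\mathbb E\,u_{\beta,\vartheta}(X,Y).
$$
At $\beta=0$, set $u_{0,\vartheta}=\mathbb E_ZV_\vartheta$. The noise then only averages over values of the bias, so $\Gamma=0$ suffices and $\ell_0(T)$ is the best expected log-likelihood of an ordinary network. At $\beta=1$, $\ell_1(T)$ is the best expected log-likelihood of a network with latent input $Z$. For $\beta>0$, the Gibbs variational formula gives
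$$
u_{\beta,\vartheta}=\max_Q\Big\{\mathbb E_QV_\vartheta-\frac1\beta\,\mathrm{KL}\big(Q\,\|\,N(0,I_H)\big)\Big\}.\tag{1}
$$
Thus $1/\beta$ is the price per nat of adapting the latent input to an observation.

**Theorem 1 (Exact evidence).** Under Assumptions 1–3, for every $T\subseteq[d]$,
$$
\log M_n(T)=n\,\ell_\beta(T)-|T|\log p+o_P(n).\tag{2}
$$
Moreover, $\max_{l>d}\log\frac1{1-\pi_l}=o_P(n)$.

The quantity $\log M_n$ is the sum of the one-step-ahead log predictive densities. When $\log p=o(n)$, the amount of hypercompression is therefore $\ell_\beta([d])-\ell_0([d])$ per observation.

For $j\le d$, define the *detection rate*
$$
r_j(\beta)=\ell_\beta([d])-\ell_\beta([d]\setminus\{j\}).
$$
Following Luo (2026), let $\Pi_\omega$ give the event $\{\gamma_j=1\}$ probability $\omega$, leaving the prior given $\gamma_j$ unchanged.

**Corollary 1 (Prior-weight law with noise columns).** Assume in addition that $\log p=o(n)$.

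(i) $n^{-1}\operatorname{logit}\pi_j\to r_j(\beta)$ in probability. With probability tending to one, every variable with $r_j(\beta)>0$ is ranked above every noise column and every variable with rate zero.

(ii) Use the prior $\Pi_\omega$, with $n/\log(1/\omega)\to\alpha\in(0,\infty)$. In probability, $\pi_j\to1$ if $\alpha r_j(\beta)>1$, and $\pi_j\to0$ if $\alpha r_j(\beta)<1$.

The required sample size is still linear in $\log(1/\omega)$, but its slope now depends on columns that are independent of everything else.

### 4.2 A rich prior selects by mutual information

Write $h$ for conditional differential entropy.

**Theorem 2 (Model-free selection from a Gaussian likelihood).** Let Assumptions 1 and 2 hold with $\beta=1$. Suppose that $H>d$, that the support of $\Pi_g$ contains $C_c^\infty(\mathbb R^H)$, and that one of the following holds.

(a) $Y=Y'+\sigma\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $(X,Y')$ and $\sigma>0$ is in the support of $\Pi_\sigma$.

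(b) The support of $\Pi_\sigma$ contains arbitrarily small positive values, and $Y$ has a conditional density with $h(Y\mid X)>-\infty$.

Then Theorem 1 holds with $\ell_1(T)=-h(Y\mid X_T)$. If $\log p=o(n)$, Corollary 1 holds with
$$
r_j(1)=I(X_j;Y\mid X_{-j}).
$$

The support condition holds for a tanh network with Gaussian weights whose second hidden layer has unbounded random width, by universal approximation (Hornik et al., 1989). The theorem remains true if, given $S$, the network prior has fixed positive weight in a mixture with other families.

The posterior thus performs best-subset selection with the score $nI(X_T;Y)-|T|\log p$. The variables with positive rate are exactly those that are dependent on $Y$ given the other columns. This includes a variable that changes only the spread or shape of the response, although no draw from the network prior has such an effect.

### 4.3 Where the classical rate stops holding

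Let $\sigma$ be known. To remove the effect of finite network size, define, for $F\in L_2(P_{X_T}\otimes N(0,1))$ and scalar $Z\sim N(0,1)$,
$$
\mathcal L_{\beta,\sigma}(F)=\mathbb E\,\frac1\beta\log\mathbb E_Z\,\varphi_\sigma\big(Y-F(X_T,Z)\big)^\beta,\qquad
\bar\ell_\beta(T)=\sup_F\mathcal L_{\beta,\sigma}(F),
$$
with the same convention at $\beta=0$. Put $\bar r_j(\beta)=\bar\ell_\beta([d])-\bar\ell_\beta([d]\setminus\{j\})$.

Take $H>d$ and increasing compact classes whose union has $C_c^\infty(\mathbb R^H)$ in its closure. By Lemma 3, their rates $r_j(\beta)$ converge to $\bar r_j(\beta)$. By a diagonal argument, $\bar r_j(\beta)$ is the exact rate when the class grows slowly enough with $n$.

**Proposition 1 (Sharp transitions).** Let $0<\beta\le1$, and let $\varepsilon\sim N(0,1)$ be independent of $X$.

(i) Put $R=Y-\mathbb E[Y\mid X_T]$. Then $\bar\ell_\beta(T)=\bar\ell_0(T)$ if and only if, almost surely,
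$$
\mathbb E[e^{tR}\mid X_T]\le e^{t^2\sigma^2/(2\beta)}\quad\text{for all }t\in\mathbb R.\tag{3}
$$

(ii) Let $Y=f_0(X)+\sigma\varepsilon$ and $e_j=f_0(X)-\mathbb E[f_0(X)\mid X_{-j}]$. Then $\bar r_j$ is nonincreasing, with $\bar r_j(0)=\kappa_j^2/(2\sigma^2)$ and $\bar r_j(1)=I(X_j;Y\mid X_{-j})$. Let $\tau_j^2\in[0,\infty]$ be the least constant such that, almost surely, $\mathbb E[e^{te_j}\mid X_{-j}]\le e^{t^2\tau_j^2/2}$ for all $t$. Then
$$
\bar r_j(\beta)=\frac{\kappa_j^2}{2\sigma^2}\quad\Longleftrightarrow\quad\beta\le\frac{\sigma^2}{\sigma^2+\tau_j^2}.
$$

(iii) If in (ii) $e_j\mid X_{-j}\sim N(0,v(X_{-j}))$, then $\bar r_j(\beta)=\mathbb E\,\varrho_\beta(1+v(X_{-j})/\sigma^2)$, where
$$
\varrho_\beta(\theta)=\begin{cases}\dfrac{\theta-1}2,&\beta\theta\le1,\\[2mm]
\dfrac{1+\log(\beta\theta)}{2\beta}-\dfrac12,&\beta\theta>1.\end{cases}
$$

(iv) Let $d=1$ and $Y=s(X_1)\varepsilon$, where $s(X_1)>0$ is not almost surely constant. Then $\bar r_1(0)=0$, and
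$$
\bar r_1(\beta)>0\quad\Longleftrightarrow\quad\beta>\frac{\sigma^2}{\operatorname{ess\,sup}s(X_1)^2}.
$$

With $w=\bar s/p$ and $p=n^a$, part (ii) says that the constant of Luo (2026) is correct exactly when $a\le1+\sigma^2/\tau_j^2$. For $f_0=x_1x_2$ with independent Gaussian covariates, $\tau_1=\infty$, so the constant changes for every $a>1$. Noise columns can therefore slow detection in a correctly specified model. By (iv), they can also give a positive rate to a variable with $\kappa_j=0$.

### 4.4 How many noise columns the posterior uses

**Proposition 2 (Posterior model size).** Let Assumptions 1, 2(a) and 3 hold with $0<\beta<1$. Suppose $\ell(\beta)=\ell_\beta([d])$ is differentiable at $\beta$, which excludes at most countably many values. For every $\epsilon>0$,
$$
\Pi\Big(\Big|\frac{|S|\log(1/w)}n-\beta\ell'(\beta)\Big|>\epsilon\ \Big|\ D\Big)\to0\quad\text{in probability}.
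$$
The limit $\beta\ell'(\beta)$ is positive if and only if $\ell(\beta)>\ell(0)$.

For example, take Student $t_3$ errors, known $\sigma$, $w=\bar s/p$ and $p=n^a$ with $a>1$. Condition (3) fails. Outside the exceptional values of $\beta$, the posterior of a large enough network therefore uses on the order of $n/\log p$ noise columns.

### 4.5 What a trained network inherits

Complete the prior with $N(0,I_p)$ covariates. For a selector $q$, let $\Delta_{n,p}=\mathbb E\,p^{-1}\sum_j\operatorname{kl}(\pi_j\|q_j)$ be the amortization gap of Luo (2026). Here $\operatorname{kl}$ is the Bernoulli divergence and the expectation is under the prior predictive law.

**Proposition 3 (Transfer to an out-of-prior truth).** In the setting of Theorem 2, let $X\sim N(0,I_d)$, and present the columns to $q$ in uniformly random order. If $p\Delta_{n,p}\le e^{-\delta n}$ for some $\delta>0$, then $\max_j|q_j-\pi_j|\to0$ in probability under the true law.

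When $n\asymp\log p$, it suffices that $p\Delta_{n,p}$ decay as some negative power of $p$. The transfer bound of Luo (2026, Proposition 5) uses the prior mass of Kullback–Leibler neighbourhoods of the truth. Proposition 3 applies even when all small neighbourhoods have mass zero.

## 5 Discussion

In fixed dimension, a Gaussian regression posterior selects variables that affect the conditional mean. With a rich network, a Beta–Bernoulli prior and $p\gg n$, it finds all variables that affect the conditional law. Appending null columns can thus change the meaning of an inclusion probability.

**Limitations.**

- *Idealized prior.* The released description of SelectPFN caps $|S|$ at 40, standardizes its inputs and uses $p\le500$. We study the uncapped prior asymptotically and make no claim about its reported experiments.
- *Noise columns.* They are Gaussian and independent of the original data.
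- *Precision.* An $o(n)$ error does not decide whether an individual noise column has $\pi_l>\frac12$. We prove correct ranking, which is weaker than consistency of the median probability model.

**Extensions.** For the Beta–Bernoulli prior, the two regimes meet at $p\asymp n$. The evidence in that proportional regime remains open.

## Appendix A: Proofs

We use three standard facts. The first two are in Boucheron et al. (2013), and the third is in Davidson and Szarek (2001).

- **(F1)** If $V$ is bounded below, then $\mathbb E_QV\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^V$. For bounded $V$, equality holds at $dQ\propto e^VdP$.
- **(F2)** If a function $F$ of independent variables changes by at most $c_i$ when the $i$th is changed, then $\log\mathbb Ee^{t(F-\mathbb EF)}\le t^2\sum_ic_i^2/8$ for all $t$. Hence the maximum of $K$ such centred variables has mean at most $(\frac12\sum_ic_i^2\log K)^{1/2}$.
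- **(F3)** An $n\times k$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$.

Matrix norms are Frobenius norms unless marked otherwise, and $\operatorname{osc}$ means supremum minus infimum. Constants $C$ do not depend on $n$ or on the tolerance $\epsilon$. Put $\Psi(x,y)=1+|x|^2+y^2$. We work on the event $\sum_i\Psi(x_i,y_i)\le2n\,\mathbb E\Psi$, whose probability tends to one. The symbol $\mathbb E_\xi$ averages over the noise columns only.

### A.1 Three tools

For $v,v'$ in a bounded interval and $\sigma,\sigma'$ in a compact subset of $(0,\infty)$,
$$
|\log\varphi_\sigma(y-v)-\log\varphi_{\sigma'}(y-v')|\le C(1+|y|)|v-v'|+C(1+y^2)|\sigma-\sigma'|.\tag{A.1}
$$
For uniformly bounded $g$, we therefore have $\operatorname{osc}_zV_\vartheta\le c(y):=C(1+|y|)$ and $|V_\vartheta|\le C(1+y^2)$.

Suppose $Q$ has density $\psi$ with respect to $P=N(0,I_k)$, with $\operatorname{osc}\log\psi\le c$. Then $\mathrm{KL}(Q\|P)\le c$. For a matrix $B$ of norm one, Jensen's inequality over its squared singular values gives $\mathbb E_Pe^{|B^\top\zeta|^2/4}\le\sqrt2$. By (F1), for every $B$,
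$$
\mathbb E_Q|B^\top\zeta|^2\le(4c+2)\|B\|^2.\tag{A.2}
$$

**Lemma 1 (Regularity).** Let Assumptions 1 and 3 hold.

(a) For $0\le\beta\le\beta'\le1$, we have $0\le\ell_{\beta'}(T)-\ell_\beta(T)\le C(\beta'-\beta)$.

(b) Let $\hat\ell_\beta$ be the supremum of $n^{-1}\sum_iu_{\beta,\vartheta}(x_i,y_i)$ over all $\vartheta$ with $|b|,\|A\|,\|\Gamma\|\le n$. For $0<\beta\le1$, $\hat\ell_\beta\le\ell_\beta(T)+o_P(1)$.

*Proof.* (a) Let $K(t)=\log\mathbb E_Ze^{tV_\vartheta}$. Then $0\le K''\le c(y)^2/4$, and $(K(\beta)/\beta)'=\beta^{-2}\int_0^\beta tK''(t)\,dt$. Integrate in $\beta$, take expectations and take suprema.

(b) Metrize $\vartheta$ by the sum of the distances between its five components. By (1), $u_{\beta,\vartheta'}-u_{\beta,\vartheta}\le\mathbb E_{Q'}(V_{\vartheta'}-V_\vartheta)$, where $Q'$ is the maximizer for $\vartheta'$. By (A.1) and (A.2), $u_{\beta,\vartheta}(x,y)$ is therefore $C\Psi(x,y)$-Lipschitz in $\vartheta$.

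The parameter set has an $\epsilon$-net of size polynomial in $n$, and passing to the net costs $C\epsilon$. Choose $y_0$ with $\mathbb E(1+Y^2)\mathbf 1\{|Y|>y_0\}\le\epsilon$. The part with $|y|>y_0$ contributes at most $C\epsilon+o_P(1)$ to the empirical and population means, uniformly in $\vartheta$. The remaining part is bounded, so Hoeffding's inequality and a union bound control it on the net. Let $\epsilon\downarrow0$. ∎

The next lemma considers $k$ groups of $N$ Gaussian columns, with one column chosen from each group.

**Lemma 2 (Covering by noise columns).** Let $P=N(0,I_k)$. For $i\le n$, let $Q_i=\psi_iP$ be probability measures and $V_i:\mathbb R^k\to\mathbb R$ measurable functions, with $\operatorname{osc}\log\psi_i\le c_i$ and $\operatorname{osc}V_i\le c_i$. Put $\bar c^2=\sum_ic_i^2$. For $L\subseteq[k]$, let $J(L)=\sum_i\mathrm{KL}(Q_{i,L}\|P_L)$, where the subscript denotes the marginal on the coordinates in $L$. Suppose that
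$$
J([l])-J([l-1])\le\log N\qquad(l=1,\dots,k).
$$
Let $\xi_{ila}$, for $i\le n$, $l\le k$ and $a\le N$, be i.i.d. $N(0,1)$. For $\mathbf a\in[N]^k$, put $\xi_i(\mathbf a)=(\xi_{ila_l})_{l\le k}$, and define
$$
F=\log\Big(N^{-k}\sum_{\mathbf a}\exp\sum_iV_i(\xi_i(\mathbf a))\Big).
$$
Then $F$ has bounded differences $c_i$ in the rows, and
$$
\mathbb EF\ge\sum_i\mathbb E_{Q_i}V_i-J([k])-\bar c\sqrt{k+\bar c\sqrt k}.
$$

*Proof.* The bounded differences follow from $\operatorname{osc}V_i\le c_i$.

*Step 1 (all subsets).* For $l\notin L$, the chain rule gives
$$
J(L\cup\{l\})-J(L)=\sum_i\mathbb E_{Q_i}\mathrm{KL}\big(Q_i(\zeta_l\in\cdot\mid\zeta_L)\,\|\,N(0,1)\big).
$$
By convexity of the divergence, this is nondecreasing in $L$. Adding the elements of a set in increasing order yields $J(L)\le|L|\log N$ for every $L$.

*Step 2 (planting).* Draw $\mathbf a^*$ uniformly, draw $\zeta_i=\xi_i(\mathbf a^*)\sim Q_i$ independently, and keep all other entries standard Gaussian. The resulting law $\mathbb P^*$ of the array has density
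$$
\mathcal Z=N^{-k}\sum_{\mathbf a}\prod_i\psi_i(\xi_i(\mathbf a))
$$
with respect to the original law $\mathbb P$. Let $\psi_{i,L}=dQ_{i,L}/dP_L$. At most $N^{k-|L|}$ indices agree with $\mathbf a^*$ exactly on $L$. Hence
$$
\mathbb E^*[\mathcal Z\mid\mathbf a^*,\zeta_1,\dots,\zeta_n]\le\sum_Le^{G_L},\qquad G_L=\sum_i\log\psi_{i,L}(\zeta_{i,L})-|L|\log N.
$$
Step 1 gives $\mathbb E^*G_L\le0$. Also $\operatorname{osc}\log\psi_{i,L}\le c_i$, because $\psi_{i,L}$ is an average of $\psi_i$. By Jensen's inequality and (F2),
$$
\mathrm{KL}(\mathbb P^*\|\mathbb P)=\mathbb E^*\log\mathcal Z\le k\log2+\mathbb E^*\max_LG_L\le k+\bar c\sqrt k=:\delta.
$$

*Step 3 (value under planting).* Given the array, $\mathbf a^*$ has probabilities proportional to the summands of $\mathcal Z$. Jensen's inequality for these probabilities gives
$$
F\ge\log\mathcal Z+\mathbb E^*\Big[\sum_i(V_i-\log\psi_i)(\zeta_i)\ \Big|\ \xi\Big].
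$$
Since $\mathbb E^*\log\mathcal Z\ge0$, we get $\mathbb E^*F\ge\sum_i\mathbb E_{Q_i}V_i-J([k])$.

*Step 4 (removing the planting).* By (F1) and (F2), $\mathbb E^*F-\mathbb EF\le\delta/t+t\bar c^2/8$ for every $t>0$. The minimum over $t$ is $\bar c\sqrt{\delta/2}$. ∎

**Lemma 3 (Approximation).** (a) The functional $\mathcal L_{\beta,\sigma}$ is continuous on $L_2(P_{X_T}\otimes N(0,1))$. If $H>d$, its supremum equals that of $\mathbb Eu_{\beta,\vartheta}$ over $g\in C_c^\infty(\mathbb R^H)$ and $b,A,\Gamma$. No bounded measurable $g$ gives a larger value.

(b) Under condition (a) or (b) of Theorem 2, $\sup_{\sigma,F}\mathcal L_{1,\sigma}(F)=-h(Y\mid X_T)$, where $\sigma>0$ ranges over the support of $\Pi_\sigma$.

*Proof.* (a) A sequence converging in $L_2$ has a subsequence that converges almost everywhere and is dominated by some $\bar F\in L_2$. By Jensen's inequality, the integrand of $\mathcal L_{\beta,\sigma}$ lies between $-C(1+Y^2+\mathbb E_Z\bar F^2)$ and $C$. Dominated convergence gives continuity.

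Choose $b,A,\Gamma$ so that the argument of $g$ is $(x_T,z_1,0,\dots,0)$. The resulting functions are dense in $L_2$. Conversely, for every $\vartheta$, the conditional quantile transform gives an $F(X_T,Z_1)$ with the same conditional law as $g(b+A^\top X_T+\Gamma Z)$.

(b) The entropies are finite, since $-\infty<h(Y\mid X)\le h(Y\mid X_T)\le h(Y)<\infty$. Nonnegativity of the divergence gives "$\le$". Under condition (a), equality holds when $F(X_T,Z)$ has the conditional law of $Y'$.

Under condition (b), let $F(x_T,Z)$ have law $(1-\eta)P_0(\cdot\mid x_T)+\eta N(0,1)$. The fitted density is
$$
(1-\eta)\,p_0(\cdot\mid x_T)*\varphi_\sigma+\eta\,\varphi_{\sqrt{1+\sigma^2}}.
$$
For $\sigma\le1$, its logarithm is at least $\log\eta-C(1+y^2)$. The convolution tends to $p_0$ almost everywhere as $\sigma\to0$. Fatou's lemma gives $\liminf_{\sigma\to0}\mathcal L_{1,\sigma}(F)\ge\log(1-\eta)-h(Y\mid X_T)$. Let $\eta\downarrow0$. ∎

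### A.2 The lower bound

**Lemma 4.** Let Assumptions 1 and 2 hold. Fix $\vartheta$ with $g$ bounded and Lipschitz, and with $\Gamma=0$ if $\beta=0$. Fix a set of $\lfloor(p-d)/2\rfloor$ noise columns, and let $M_n'(T)$ be the part of $M_n(T)$ that uses no other noise columns. Then
$$
\log M_n'(T)\ge n\,\mathbb Eu_{\beta,\vartheta}(X,Y)-|T|\log p-o_P(n).
$$

*Proof.* First take Assumption 2(a) with $\beta>0$, and condition on $(x_i,y_i)_{i\le n}$. Put $N=\lfloor(p-d)/(2n)\rfloor$. Then $N\to\infty$ and, for large $n$,
$$
\frac{\log N}{\log(1/w)}\to\beta,\qquad0<\log\frac1{wN}=o(n),\qquad\log w=-\log p+o(n).\tag{A.3}
$$

*Step 1 (tilting).* Put $V_i=V_\vartheta(x_i,y_i,\cdot)$, $\psi_i=e^{\beta V_i}/\mathbb E_Ze^{\beta V_i}$ and $Q_i=\psi_iN(0,I_H)$. Let $J_*=\sum_i\mathrm{KL}(Q_i\|N(0,I_H))$. Then $J_*\le\sum_ic(y_i)=O(n)$, and by (1),
$$
\sum_i\mathbb E_{Q_i}V_i-J_*/\beta=\sum_iu_{\beta,\vartheta}(x_i,y_i).\tag{A.4}
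$$

*Step 2 (splitting the latent input).* Realize $Z_1,\dots,Z_H$ as the unit increments of a Brownian motion on $[0,H]$, with filtration $(\mathcal F_t)$. The martingales $\psi_{i,t}=\mathbb E[\psi_i(Z)\mid\mathcal F_t]$ are bounded and continuous. Hence $\sum_i\mathbb E\,\psi_{i,t}\log\psi_{i,t}$ increases continuously from $0$ to $J_*$.

Partition $[0,H]$, with all integers as partition points, into
$$
k\le J_*/\log N+H=o(n)
$$
intervals, on each of which this function increases by at most $\log N$. Let $\zeta\sim N(0,I_k)$ be the normalized increments over these intervals. Then $Z=U^\top\zeta$ for a matrix $U$ with $U^\top U=I_H$. From now on, regard $V_i$ and $\psi_i$ as functions of $\zeta$, and $Q_i$ as the law $\psi_iN(0,I_k)$. The increment hypothesis of Lemma 2 holds by construction. The partition does not depend on the noise columns.

*Step 3 (prior mass).* Form $k$ disjoint groups of $N$ permitted noise columns, which is possible because $k\le n$. Consider the $N^k$ active sets consisting of $T$ and one column from each group. Each has size $m=|T|+k$ and prior mass $w^me^{-o(n)}$.

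Let $W^\circ$ have rows $A$ on $T$ and rows $U\Gamma^\top$ on the chosen noise columns. Then $\|W^\circ\|^2=\|A\|^2+\|\Gamma\|^2$. For small $\epsilon>0$, let $\mathcal B$ be the event that each of the parameters $g',\sigma',b',W'$ is within $\epsilon$ of $g,\sigma,b,W^\circ$, respectively.

The ball around $W^\circ$ contains a cube of half-side $\epsilon/\sqrt{mH}$. Shifting a symmetric interval by $\mu$ multiplies its standard Gaussian mass by at least $e^{-\mu^2/2}$. The ball therefore has prior mass at least
$$
e^{-m\|W^\circ\|^2/2}\,\mathbb P\big(|N(0,1)|\le\epsilon/\sqrt H\big)^{mH}.
$$
The other three neighbourhoods have fixed positive mass. Thus $\Pi(\mathcal B\mid S)=e^{-o(n)}$.

*Step 4 (covering).* Define
$$
\bar V_i(\zeta)=\int\log\varphi_{\sigma'}\big(y_i-g'(b'+W'^\top(x_{i,T},\zeta))\big)\,d\Pi(\cdot\mid S,\mathcal B).
$$
This function is the same for all $N^k$ active sets, and its oscillation is at most $C(1+|y_i|)$. By (A.1), (A.2) and the Lipschitz property of $g$,
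$$
\mathbb E_{Q_i}|\bar V_i-V_i|\le C\epsilon\,\Psi(x_i,y_i).
$$
Let $F$ be the variable of Lemma 2 for the functions $\bar V_i$. Jensen's inequality on $\mathcal B$ gives
$$
\log M_n'(T)\ge|T|\log w+k\log(wN)+F-o(n).
$$
Since $\bar c^2=O(n)$ and $k=o(n)$, Lemma 2 and (F2) give
$$
F\ge\sum_i\mathbb E_{Q_i}V_i-J_*-C\epsilon n-o_P(n).
$$
By (A.3) and the bound on $k$,
$$
k\log(wN)\ge-(1/\beta-1)J_*-o(n).
$$
Combine these bounds with (A.4) and the law of large numbers, and let $\epsilon\downarrow0$.

If $\beta=0$, use only $S=T$. Then $\mathcal B$ has fixed positive mass, and Jensen's inequality and (A.1) give the claim directly.

*Step 5 (Beta–Bernoulli prior).* Put $a_1=\bar w\nu$, so that $e^{-o(n)}\le a_1=O(1)$. The second Beta parameter lies in $[\nu/2,\nu]$. By Stirling's formula, the density of $w$ is at least
$$
C^{-1}a_1w^{-1}(\nu w)^{a_1}(1-w)^\nu.
$$

If $p/n\to\infty$, put $w_n=n/(p\log(p/n))$. This sequence satisfies Assumption 2(a) with $\beta=1$. The interval $[w_n,2w_n]$ has mass $e^{-o(n)}$, and $(1-2w_n)^p=e^{-o(n)}$. Every $S$ therefore has at least $e^{-o(n)}$ times its $\mathrm{Bern}(w_n)$ mass, uniformly in $S$, and the claim follows.

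If $p/n\to0$, integrating over $w\in[\frac13,\frac23]$ shows that every $S$ has mass between $e^{-o(n)}$ and $1$. The same is true under $\mathrm{Bern}(w_n)$ with $\log(1/w_n)=\sqrt{n/p}$, which satisfies Assumption 2(a) with $\beta=0$. The two priors thus give the same values of $\log M_n(T)$ and $\log M_n'(T)$ up to $o(n)$. ∎

### A.3 The upper bound

**Lemma 5.** Under Assumptions 1–3, $\log M_n(T)\le n\ell_\beta(T)-|T|\log p+o_P(n)$.

*Proof.* Under either sparsity prior,
$$
\Pi(T\subseteq S)\le p^{-|T|}e^{o(n)}.\tag{A.5}
$$
In case (b), this follows from $\mathbb Ew^{|T|}\le(C/\nu)^{|T|}$.

The likelihood is at most $e^{Cn}$. Given any $S$, the prior means of $e^{\|W\|^2/4}$ and $e^{|b|^2/4}$ are at most $2^{H/2}$. Parameters with $\|W\|>n$ or $|b|>n$ therefore contribute at most $\Pi(T\subseteq S)e^{Cn-n^2/4}$, and we discard them.

Write $R=S\setminus[d]$. The vector $W_R^\top\xi_{i,R}$ has the law of $\Gamma Z$, where $\Gamma=(W_R^\top W_R)^{1/2}$ and $\|\Gamma\|\le n$. For each remaining parameter value and each $0<\beta'\le1$,
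$$
\mathbb E_\xi\prod_i\varphi_\sigma\big(y_i-f(x_i,\xi_i)\big)^{\beta'}\le e^{\beta'n\hat\ell_{\beta'}}.\tag{A.6}
$$
If $\beta=1$, integrate (A.6) with $\beta'=1$ against the prior. Then (A.5), Markov's inequality and Lemma 1(b) finish the proof.

Now let $\beta<1$. By Step 5 of Lemma 4, it suffices to treat Assumption 2(a). Fix $\beta'\in(\beta,1)$. The definition of $\beta$ gives $pw^{\beta'}=o(n)$.

*Step 1 (large models).* Put $k_n=Kn/\log(1/w)=o(n)$. By Markov's inequality,
$$
\Pi(|R|>k_n)\le w^{(1-\beta')k_n}\,\mathbb E_\Pi w^{-(1-\beta')|R|}\le\exp\{-(1-\beta')Kn+pw^{\beta'}\}.
$$
For a large constant $K$, these models contribute at most $w^{|T|}e^{n\ell_0(T)}$, and we discard them.

The number of remaining sets $R$ is at most $w^{-\beta'k_n}(1+w^{\beta'})^p\le e^{(K+1)n}$. Let $\Xi_R$ be the matrix of noise columns in $R$. By (F3) and a union bound, with probability tending to one, $\|\Xi_R\|_{\rm op}\le C\sqrt n$ for all of these sets.

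*Step 2 (discretization).* Partition the range of $(g,\sigma,b,A)$, where $A=W_T$, into polynomially many cells of diameter at most $\epsilon$. Partition the range of $W_R$ by a grid of cubes of side $\epsilon/\sqrt{|S|}$. Each cube has diameter at most $\epsilon\sqrt H$. In each product cell $\mathcal C$ that contains a remaining parameter value, fix one such value and let $\Lambda_{R,\mathcal C}$ be its likelihood.

Within a cell, $\|\Xi_R(W_R-W_R')\|\le C\epsilon\sqrt n$. By (A.1) and Cauchy–Schwarz, the log-likelihood varies there by at most $C\epsilon n$. The remaining part of $M_n(T)$ is thus at most $w^{|T|}e^{C\epsilon n}\mathcal S$, where
$$
\mathcal S=\sum_{R,\mathcal C}w^{|R|}\mu_{\mathcal C}\,\Lambda_{R,\mathcal C}
$$
and $\mu_{\mathcal C}$ is the prior mass of the cube belonging to $\mathcal C$.

*Step 3 (fractional moment).* The entries of $\sqrt{|S|}\,W_R$ are independent standard Gaussians. The sum of $\mu_{\mathcal C}^{\beta'}$ over cubes is therefore at most $C_\epsilon^{H|R|}$, where
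$$
C_\epsilon=\sum_{z\in\mathbb Z}\mathbb P\big(\epsilon z\le N(0,1)<\epsilon(z+1)\big)^{\beta'}<\infty.
$$
Subadditivity of $t\mapsto t^{\beta'}$ and (A.6) give
$$
\mathbb E_\xi\mathcal S^{\beta'}\le e^{o(n)}\big(1+C_\epsilon^Hw^{\beta'}\big)^p\,e^{\beta'n\hat\ell_{\beta'}}=e^{\beta'n\hat\ell_{\beta'}+o(n)}.
$$
By Markov's inequality and Lemma 1(b), $\log\mathcal S\le n\ell_{\beta'}(T)+o_P(n)$. Let $\epsilon\downarrow0$, and then let $\beta'\downarrow\beta$ using Lemma 1(a). ∎

### A.4 Proofs for Sections 4.1 and 4.2

*Proof of Theorem 1.* Take the supremum over $\vartheta$ in Lemma 4 and apply Lemma 5. This proves (2) for both $M_n(T)$ and $M_n'(T)$.

Apply this to two disjoint sets of permitted columns. Each noise column $l$ lies outside at least one of them. For that set, $1-\pi_l\ge\sum_TM_n'(T)/M_n=e^{-o_P(n)}$. Only two ratios occur, so the bound is uniform in $l$. ∎

*Proof of Corollary 1.* The function $\ell_\beta$ is nondecreasing in $T$, because rows of $A$ may vanish. Summing (2) over the sets that contain $j$, and over those that do not, gives the limit in (i). The ranking follows from this limit and the last assertion of Theorem 1.

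Passing to $\Pi_\omega$ adds $\operatorname{logit}\omega-\operatorname{logit}\Pi(\gamma_j=1)=\log\omega+o(n)$ to the posterior log odds. This proves (ii). ∎

*Proof of Theorem 2.* Lemmas 3 and 4 give the lower bound, for $M_n'(T)$ as well as $M_n(T)$.

For the upper bound, condition on the noise columns and the columns in $T$. The responses are then independent with densities $p_0(\cdot\mid x_{i,T})$. As a function of the responses, $M_n(T)$ integrates to $\Pi(S\cap[d]=T)$. Hence
$$
\mathbb E\,\frac{M_n(T)}{\prod_ip_0(y_i\mid x_{i,T})}\le\Pi(S\cap[d]=T).\tag{A.7}
$$
Markov's inequality, (A.5) and the law of large numbers give the matching upper bound. The remaining assertions follow as in the two preceding proofs.

Adding other families to the prior leaves (A.7) valid and changes the lower bound by a constant factor. ∎

**Remark 1 (Dependent noise columns).** Suppose $p\ge n^{1+\delta}$ for some $\delta>0$. Theorems 1 and 2 also hold if $\xi$ is centred Gaussian with unit variances and is either AR(1) with fixed correlation $|\rho|<1$ or a concatenation of independent blocks of bounded size.

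The covariance has bounded operator norm, so only constants change in Lemmas 1(b) and 5. The bound (A.7) is unaffected. In Lemma 4, use contiguous halves and keep every $\lceil C\log p\rceil$th column. In the block case these columns are independent. In the AR(1) case, their divergence from an independent array is at most $np|\rho|^{2C\log p}$, which tends to zero for large $C$. The value of $\log N$ changes by $O(\log\log p)$, so (A.3) still holds.

### A.5 Proofs for Sections 4.3–4.5

*Proof of Proposition 1.* (i) We have $\bar\ell_0(T)=\mathbb E\log\varphi_\sigma(R)$. Write $F=\mathbb E[Y\mid X_T]+G$ and $\rho_a=\exp\{\beta(2aR-a^2)/(2\sigma^2)\}$. Then
$$
\mathcal L_{\beta,\sigma}(F)-\bar\ell_0(T)=\beta^{-1}\,\mathbb E\log\mathbb E_Z\,\rho_{G(X_T,Z)}.
$$
Condition (3) says that $\mathbb E[\rho_a\mid X_T]\le1$ for all $a$. If it holds, Jensen's inequality shows that $G=0$ is optimal.

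Suppose it fails. By Fatou's lemma, the set of $a$ at which it fails is open. It therefore fails for one rational $a$ on a set $\mathcal X$ of values of $X_T$ with positive probability. Take $G=a\mathbf 1\{X_T\in\mathcal X,\ \Phi(Z)\le\eta\}$, where $\Phi$ is the normal distribution function. The gain is
$$
\beta^{-1}\,\mathbb E\big[\mathbf 1_{\mathcal X}\log(1+\eta(\rho_a-1))\big].
$$
For $\eta\le\frac12$, the integrand divided by $\eta$ is bounded below and increases to $\mathbf 1_{\mathcal X}(\rho_a-1)$ as $\eta\downarrow0$. The limit has positive mean, so the gain is positive for small $\eta$.

(ii) For $T=[d]$, condition (3) holds for every $\beta\le1$. Thus $\bar\ell_\beta([d])=-\frac12\log(2\pi e\sigma^2)$. Since $\bar\ell_\beta([d]\setminus\{j\})$ is nondecreasing in $\beta$, the rate is nonincreasing. Its value at $0$ is a least-squares calculation, and its value at $1$ follows from Lemma 3(b).

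For $T=[d]\setminus\{j\}$, the residual is $e_j+\sigma\varepsilon$. Condition (3) is then equivalent to $\tau_j^2+\sigma^2\le\sigma^2/\beta$.

(iii) Condition on $X_T$, and suppose $R\sim N(0,\theta\sigma^2)$. Put $\sigma_\beta=\sigma/\sqrt\beta$, and let $\chi$ be the convolution of the conditional law of $G$ with $\varphi_{\sigma_\beta}$. The conditional objective is
$$
-\tfrac12\log(2\pi\sigma^2)+\tfrac1{2\beta}\log(2\pi\sigma_\beta^2)+\tfrac1\beta\,\mathbb E\log\chi(R).\tag{A.8}
$$
If $\beta\theta\le1$, the argument of (i) shows that $G=0$ is optimal. Otherwise $G=(\theta\sigma^2-\sigma_\beta^2)^{1/2}Z$ is optimal, because it makes $\chi$ the density of $R$. In both cases the value is $-\frac12\log(2\pi e\sigma^2)-\varrho_\beta(\theta)$. Take $T=[d]\setminus\{j\}$ and $\theta=1+v(X_{-j})/\sigma^2$. These optimizers define an element of $L_2$, and averaging gives the formula.

(iv) The conditional mean is zero, so $\bar r_1(0)=0$. If $s(X_1)\le\sigma_\beta$ almost surely, then (3) holds for both $T=\{1\}$ and $T=\varnothing$, and $\bar r_1(\beta)=0$.

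Now suppose $\mathbb P(s(X_1)>\sigma_\beta)>0$ but $\bar r_1(\beta)=0$. Take a maximizing sequence for $T=\varnothing$, with densities $\chi_m$ as in (A.8). Their shortfalls from the optimum given $X_1$ are nonnegative and have means tending to zero. Along a subsequence, the shortfalls tend to zero at almost every $x$. Choose two such points with $s(x)>\sigma_\beta$ and $s(x')\ne s(x)$.

The shortfall at $x$ is $\beta^{-1}\mathrm{KL}(\varphi_{s(x)}\|\chi_m)$. By Pinsker's inequality, $\chi_m\to\varphi_{s(x)}$ almost everywhere along a further subsequence. The $\chi_m$ are uniformly bounded, so Fatou's lemma gives
$$
\limsup_m\int\varphi_{s(x')}\log\chi_m\le\int\varphi_{s(x')}\log\varphi_{s(x)}.
$$
Over $t\ge\sigma_\beta$, the integral $\int\varphi_{s(x')}\log\varphi_t$ has the unique maximizer $\max(s(x'),\sigma_\beta)$, which differs from $s(x)$. The shortfall at $x'$ therefore does not tend to zero, a contradiction. ∎

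*Proof of Proposition 2.* By (1), $\lambda\mapsto\ell(1/\lambda)$ is convex and nonincreasing on $[1,\infty)$. By Lemma 1(a), it tends to $\ell(0)$. It is therefore differentiable outside a countable set. At a point of differentiability, its derivative vanishes exactly when its value is $\ell(0)$. This proves the statements about $\ell'$.

Since $\beta<1$, we have $\log(1/(pw))\ge(1-\beta-o(1))\log(1/w)-\log n$. Assumption 2(a) thus implies $\log(1/w)=o(n)$ and $\log p=o(n)$. For $|t|<1-\beta$, the inclusion probability $w^{1+t}$ satisfies Assumption 2(a) with index $\beta/(1+t)$.

Let $M_n^{(t)}$ be the evidence under this prior, and put $\varsigma=|S|\log(1/w)/n$. Both $(1-w)^p$ and $(1-w^{1+t})^p$ are $e^{-o(n)}$. By Theorem 1,
$$
\frac1n\log\mathbb E_\Pi[e^{-nt\varsigma}\mid D]=\frac1n\log\frac{M_n^{(t)}}{M_n}+o(1)\to\ell\Big(\frac\beta{1+t}\Big)-\ell(\beta)
$$
in probability. The limit is $-t\beta\ell'(\beta)+o(|t|)$ as $t\to0$. Markov's inequality under the posterior, with one small $t$ of each sign, bounds the two tails. ∎

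*Proof of Proposition 3.* Under both the prior predictive law $P_D$ and the shuffled true law, the covariates are standard Gaussian. Under $P_D$, the conditional density of the responses is $M_n$. Under the shuffled true law it is $M_n^*$, the average of the true likelihood over all ordered choices of $d$ distinct columns. Both densities are invariant under column permutations, so we may evaluate them on the unshuffled table.

Split $M_n^*$ according to the set $T$ of original columns among those chosen. That part has mixing weight at most $(d/p)^{|T|}$. The argument for (A.7), followed by Theorem 2, gives
$$
\log M_n^*\le\max_T\{-nh(Y\mid X_T)-|T|\log p\}+o_P(n)=\log M_n+o_P(n).
$$
Let $E=\{\max_j|q_j-\pi_j|>\eta\}$. Pinsker's and Markov's inequalities give $P_D(E)\le p\Delta_{n,p}/(2\eta^2)$. Under the shuffled true law,
$$
\mathbb P(E)\le\mathbb P\big(M_n^*>e^{\delta n/2}M_n\big)+e^{\delta n/2}P_D(E)\to0.\qquad∎
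$$
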